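\documentclass[11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bes}[1]{\dot B^{#1}_{\infty,\infty}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{PDE}}}
\newcommand{\Rt}{\mathcal{R}_{tb}}
\newcommand{\Rs}[1]{\mathcal{R}_{sb}^{#1}}

\begin{document}

\title[Short proofs for the Kuramoto-Sivashinsky equation]
{Short proofs of regularity criteria and PINN error estimates for the
Kuramoto-Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

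\begin{abstract}
Rahman and Verma bounded the $L^2$-error of a physics-informed neural network
(PINN) for the $2$-D/$3$-D Kuramoto-Sivashinsky equation in terms of its
residuals. We obtain their bound, with explicit constants, by integrating one
pointwise inequality. The proof uses no Sobolev, Gagliardo-Nirenberg,
interpolation or trace inequality, and the growth rate involves no derivative
of the solution. We also deduce all five of their Besov regularity criteria,
under weaker hypotheses, from a single estimate.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Kuramoto-Sivashinsky Equation}
The Kuramoto-Sivashinsky equation arose in the study of reaction-diffusion
systems \cite{KT} and flame fronts \cite{Si}. Its vector form is
\begin{equation}\label{KSE}
\partial_t u+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=0,\qquad u(0)=u_0,
\end{equation}
where $\lambda\ge0$, $d\in\{2,3\}$, and $u(x,t)\in\R^d$ is periodic in
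$x\in\R^d$. Since $\nabla\cdot u$ need not vanish, the nonlinear term
contributes to the energy balance. To our knowledge, global regularity for
large data is open.

Larios, Rahman and Yamazaki \cite{LRY} gave sufficient conditions for
regularity in Lebesgue and Sobolev spaces, including conditions on
$\nabla\cdot u$ and on $d-1$ components of $u$. Larios and Martinez \cite{LM},
adapting an idea of Cheskidov and Shvydkoy \cite{CS}, refined the divergence
condition by cutting at a time-dependent frequency. Rahman and Verma
\cite[Theorems 3.1, 3.4, 3.7, 3.9, 3.10]{RV} gave five criteria in Besov spaces.
Each is obtained there from a refined Gagliardo-Nirenberg inequality, its own
$L^2$- and $H^1$-estimates, and a bootstrap. We show that all five are cases of
Theorem \ref{thm:reg}. Its proof borrows the componentwise argument from
\cite{LRY} and the frequency cut from \cite{LM}. We treat the high frequencies
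by moving a Laplacian onto the square of a component of $u$.

\subsection{Physics-Informed Neural Networks}
A PINN \cite{RPK} is a neural network $u^*$ trained to make the residuals of an
equation and of its side conditions small. Energy estimates that convert
residual bounds into error bounds were developed by Mishra and Molinaro
\cite{MM}; see \cite{DJM} for the Navier-Stokes equations and \cite{BKMM,Z} for
equations of higher order. For \eqref{KSE}, such a bound is the main theorem of
Rahman and Verma \cite[Theorem 3.13]{RV}, recalled in \eqref{RVbound} below. We
know of no other proof of it.

Our main purpose is to give a simpler proof of that theorem. As in these works,
we multiply the equation for the error $w=u^*-u$ by $w$ and finish with
Gr\"onwall's argument. The two steps in between that call for functional
inequalities in \cite{RV} are replaced by the product rule.
\begin{enumerate}
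\item \textbf{(Linear part)} The dissipation supplies $|\Delta w|^2$, while the
other terms require $|\nabla w|^2$. We complete a square. Up to a divergence and
a multiple of $|w|^2$, this produces $|\nabla w|^2$ at every point.
\item \textbf{(Nonlinear part)} The usual bound
$|w\cdot(w\cdot\nabla)u|\le\|\nabla u\|_{L^\infty}|w|^2$ does not give the
growth rate stated in \cite{RV}. We write
$\partial_ju=\partial_j(u-u|_{x_j=0})$ and move the derivative onto $w$. By
periodicity this primitive vanishes on both faces normal to $e_j$, so no
boundary term appears, although $w$ is not periodic.
\end{enumerate}
The outcome is a local balance law for $|w|^2$, of the kind familiar from the
relative entropy method of Dafermos \cite{Da} and DiPerna \cite{Di}.

\subsection{Plan for the Paper}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:reg} treats the
regularity criteria. Section \ref{sec:err}, which depends only on Sections
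\ref{sec:quad} and \ref{sec:pinn}, proves the error bound (Theorem
\ref{thm:err}) and its consequence for the training error. The Appendix contains
the standard local existence argument. The construction of networks with small
residuals \cite[Theorem 3.11]{RV} is a separate question of approximation
theory, which we neither use nor revisit.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Spaces}
Let $\T^d=\R^d/(2\pi\mathbb{Z})^d$. We write $|\cdot|$ for the Euclidean norm of
a vector or matrix, and $e_1,\dots,e_d$ for the standard basis. The letter $c$
denotes constants independent of the functions being estimated. For
$v\in H^2(\T^d)$, Fourier series and the Cauchy-Schwarz inequality give
\begin{equation}\label{basic}
\|\nabla v\|_{L^2}^2\le\|v\|_{L^2}\|\Delta v\|_{L^2},\qquad
\|\nabla v\|_{L^2}\le\|\Delta v\|_{L^2},\qquad
\|v\|_{L^\infty}\le c\|v\|_{H^2}.
\end{equation}

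\subsection{Besov Spaces}
Fix a smooth $\phi$ supported in $\{1/2<|\xi|<2\}$ with
$\sum_{j\in\mathbb{Z}}\phi(2^{-j}\xi)=1$ for $\xi\ne0$. Let $P_j$ be the Fourier
multiplier on $\T^d$ with symbol $\phi(2^{-j}\xi)$, and set
\[
\|f\|_{\dot B^s_{p,q}}=\big\|\big(2^{js}\|P_jf\|_{L^p}\big)_{j}\big\|_{\ell^q}.
\]
This quantity ignores the mean of $f$, and we do not assume that $u$ has mean
zero. We use the Bernstein inequalities \cite[Chapter 2]{BCD}
\begin{equation}\label{bern}
\begin{gathered}
\|P_jf\|_{L^\infty}\le c\|f\|_{L^\infty},\qquad
\|P_jf\|_{L^\infty}\le c\,2^{jd/2}\|P_jf\|_{L^2},\\
\|\nabla P_jf\|_{L^\infty}\le c\,2^{j}\|P_jf\|_{L^\infty},\qquad
\|\Delta^{-1}P_jf\|_{L^\infty}\le c\,2^{-2j}\|P_jf\|_{L^\infty}.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{deriv}
\|\nabla f\|_{\Bes{s-1}}\le c\|f\|_{\Bes{s}},\qquad
\|\nabla f\|_{\Bes{-1}}\le c\|f\|_{L^\infty}.
\end{equation}

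\subsection{The Concept of Solution}
\begin{definition}
A \emph{strong solution} on $[0,T]$ is a distributional solution of \eqref{KSE}
that belongs to $L^\infty(0,T;H^2(\T^d))\cap L^2(0,T;H^4(\T^d))$.
\end{definition}
Each $u_0\in H^2(\T^d)$ determines a unique strong solution on a maximal
interval $[0,T^*)$; see Lemma \ref{lem:local}. A regularity criterion is a
condition on this solution over $(0,\min\{T,T^*\})$ that forces $T^*>T$.

\subsection{Quadrature Rules}\label{sec:quad}
Cut each edge of a $q$-dimensional box $\Lambda$ into $n$ equal parts, and let
$y_1,\dots,y_M$ be the centers of the $M=n^q$ cells. Taylor's formula on each
cell shows that the midpoint rule $Q_M[g]=\frac{|\Lambda|}{M}\sum_m g(y_m)$
satisfies
\begin{equation}\label{quad}
\Big|\int_\Lambda g-Q_M[g]\Big|\le c_\Lambda\|g\|_{C^2}M^{-2/q}.
\end{equation}

\subsection{Physics-Informed Neural Networks}\label{sec:pinn}
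As in \cite{RV}, the error analysis uses period $2$. Let $D=[0,2]^d$,
$\Omega=D\times[0,T]$, $\Gamma_j=\{x\in D:x_j=0\}$ and
$\Gamma=\bigcup_j\Gamma_j\subset\partial D$. For $x\in\Gamma_j$, put
$[f](x,t)=f(x,t)-f(x+2e_j,t)$. The residuals of $u^*\in C^4(\Omega;\R^d)$ are
\[
\Rp=\partial_tu^*+(u^*\cdot\nabla)u^*+\lambda\Delta u^*+\Delta^2u^*,\qquad
\Rt=u^*(\cdot,0)-u_0,
\]
and, on $\Gamma_j\times[0,T]$,
\[
\Rs1=[u^*],\qquad \Rs2=[\partial_ju^*],\qquad
\Rs3=[\Delta u^*],\qquad \Rs4=[\partial_j\Delta u^*].
\]
For a periodic $C^4$ solution $u$ and $w=u^*-u$, the assertion of
\cite[Theorem 3.13]{RV} is
\begin{equation}\label{RVbound}
\|w\|_{L^2(\Omega)}^2\le C_3\big(T+C_2T^2e^{C_2T}\big),
\end{equation}
where
\begin{align*}
C_2&=C_1\Big(\|w\|_{L^\infty(\Omega)}^2+\|u\|_{L^\infty(\Omega)}^2
      +\sup_t\|\nabla u(t)\|_{L^2(D)}^2+1\Big),\\
C_3&=\|\Rt\|_{L^2(D)}^2+C\|\Rp\|_{L^2(\Omega)}
      +C\sqrt{|\partial D|\,T}\,\sum_{i=1}^4\|\Rs{i}\|_{L^2(\Gamma\times[0,T])}.
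\end{align*}
Here $C_1$ depends only on $\lambda$, which equals $1$ in that part of
\cite{RV}. In reading their statement, we take suprema in time in $C_2$, measure
$\Rt$ on $D$, where it is defined, and let $C$ depend on the $C^4$-norms of $u$
and $w$, as in \cite[Theorem 3.15]{RV}. They measure $\Rs{i}$ on all of
$\partial D$, which can only enlarge $C_3$.

\section{Main Results}

\subsection{The Regularity Results}\label{sec:reg}
All spatial norms and integrals in this subsection are over $\T^d$.

\begin{lemma}\label{lem:form}
Let $0<\sigma<2$, let $f\in L^2\cap\Bes{-\sigma}$ have mean zero, and let
$v\in H^2$ be real-valued. Then
\[
\Big|\int f v^2\,dx\Big|\le\frac14\|\Delta v\|_{L^2}^2
+c_\sigma\|f\|_{\Bes{-\sigma}}^{4/(4-\sigma)}\|v\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Assume $f\neq0$ and define $N$ by $N^{4-\sigma}=\|f\|_{\Bes{-\sigma}}$. Since
$\Delta(v^2)=2|\nabla v|^2+2v\Delta v$, \eqref{basic} gives
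$\|\Delta(v^2)\|_{L^1}\le4\|v\|_{L^2}\|\Delta v\|_{L^2}$. Write
\[
\int fv^2\,dx=\sum_{2^j\le N}\int (P_jf)\,v^2\,dx
+\sum_{2^j>N}\int(\Delta^{-1}P_jf)\,\Delta(v^2)\,dx .
\]
We have $\|P_jf\|_{L^\infty}\le N^{4-\sigma}2^{j\sigma}$ and, by \eqref{bern},
$\|\Delta^{-1}P_jf\|_{L^\infty}\le cN^{4-\sigma}2^{j(\sigma-2)}$. Summing the
two geometric series gives the bound
$c_\sigma N^4\|v\|_{L^2}^2+c_\sigma N^2\|v\|_{L^2}\|\Delta v\|_{L^2}$, and
Young's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:reg}
Let $u_0\in H^2(\T^d)$, $0<T<\infty$, $\tau=\min\{T,T^*\}$ and $0<\sigma<2$.
Suppose that one of the functions
\[
f=\nabla\cdot u\qquad\text{or}\qquad f=\nabla\cdot u-\partial_du_d
\]
belongs to $L^{4/(4-\sigma)}(0,\tau;\Bes{-\sigma})$. Then $T^*>T$, so $u$ is a
strong solution on $[0,T]$.
\end{theorem}

\begin{proof}
Multiply the $k$-th component of \eqref{KSE} by $2u_k$, integrate by parts, and
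use $2\lambda|u_k\Delta u_k|\le\frac12|\Delta u_k|^2+2\lambda^2u_k^2$. This
gives
\begin{equation}\label{comp}
\frac{d}{dt}\|u_k\|_{L^2}^2+\frac32\|\Delta u_k\|_{L^2}^2
\le2\lambda^2\|u_k\|_{L^2}^2+\int(\nabla\cdot u)\,u_k^2\,dx .
\end{equation}
If $f=\nabla\cdot u$, then Lemma \ref{lem:form} and Gr\"onwall's inequality
yield, for every $k$,
\begin{equation}\label{energy}
u_k\in L^\infty(0,\tau;L^2)\cap L^2(0,\tau;H^2)\subset L^2(0,\tau;L^\infty).
\end{equation}
If $f=\nabla\cdot u-\partial_du_d$, the same argument gives \eqref{energy} for
$k=d$, because $\int u_d^2\,\partial_du_d\,dx=0$. By \eqref{deriv}, it follows
that $\partial_du_d\in L^2(0,\tau;\Bes{-1})\subset L^{4/3}(0,\tau;\Bes{-1})$. Now
insert $\nabla\cdot u=f+\partial_du_d$ in \eqref{comp} and apply the lemma to
each summand, using the index $1$ for the second. Again \eqref{energy} follows
for every $k$.

Finally, multiply \eqref{KSE} by $\Delta^2u$. By \eqref{basic},
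\[
\frac12\frac{d}{dt}\|\Delta u\|_{L^2}^2+\|\Delta^2u\|_{L^2}^2
\le(\lambda+\|u\|_{L^\infty})\|\Delta u\|_{L^2}\|\Delta^2u\|_{L^2},
\]
so $\frac{d}{dt}\|\Delta u\|_{L^2}^2\le(\lambda+\|u\|_{L^\infty})^2
\|\Delta u\|_{L^2}^2$. The coefficient is integrable by \eqref{energy}. Hence
$\|u\|_{H^2}$ is bounded on $[0,\tau)$, and Lemma \ref{lem:local} gives
$\tau<T^*$.
\end{proof}

\begin{corollary}\label{cor:reg}
Let $u_0$, $T$ and $\tau$ be as above. Each of the following implies $T^*>T$:
\begin{enumerate}
\item[(a)] $u_1,\dots,u_{d-1}\in L^{8/5}(0,\tau;\Bes{-1/2})$;
\item[(b)] $\nabla\cdot u\in L^{4/3}(0,\tau;\Bes{-1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $f=\sum_{j<d}\partial_ju_j$ and $\sigma=3/2$, and use
\eqref{deriv}. For (b), take $f=\nabla\cdot u$ and $\sigma=1$.
\end{proof}

\begin{remark}
The corollary contains the five criteria of \cite{RV}. Their Theorem 3.1 assumes
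$u\in L^{8/5}_t\Bes{-1/2}$, and their Theorems 3.4 and 3.7 assume
$u_1,\dots,u_{d-1}\in L^2_t\Bes{-1/2}\cap L^2_t\Bes{1/2}$ for $d=2$ and $d=3$.
Each of these implies (a). Their Theorem 3.9 assumes $d=3$ and
$\nabla u\in L^2_t\Bes{-1}\cap L^2_tL^2_x$, which implies (b). Their Theorem 3.10
assumes $d=2$ and $\nabla\cdot u\in L^2_t\dot B^0_{2,2}$. This also implies (b),
since $\dot B^0_{2,2}(\T^2)\subset\Bes{-1}(\T^2)$ by \eqref{bern}.
\end{remark}

\subsection{Error Analysis}\label{sec:err}
We come to the main theorem, in the notation of Section \ref{sec:pinn}.

\begin{theorem}\label{thm:err}
Let $u$ be a $C^4$ solution of \eqref{KSE} on $[0,T]$ with period $2$ in each
space variable, let $u^*\in C^4(\Omega;\R^d)$, and let $w=u^*-u$. Let $B$ be the
largest of the $L^\infty(\Omega)$-norms of $w$, $\partial_jw$, $\Delta w$ and
$\partial_j\Delta w$, $1\le j\le d$. Set
\begin{gather*}
A=\|w\|_{L^\infty(\Omega)}+7\|u\|_{L^\infty(\Omega)},\qquad
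K=1+\tfrac12(\lambda+1)^2+\tfrac12A^2,\\
\mathcal{E}=\|\Rt\|_{L^2(D)}^2
+\min\big\{\|\Rp\|_{L^2(\Omega)}^2,\,4B\|\Rp\|_{L^2(\Omega)}\big\}
+4B\sqrt{|\Gamma|\,T}\,\sum_{i=1}^4\|\Rs{i}\|_{L^2(\Gamma\times[0,T])}.
\end{gather*}
Then
\begin{equation}\label{main}
\|w(t)\|_{L^2(D)}^2\le\mathcal{E}\,e^{Kt}\qquad\text{for }0\le t\le T.
\end{equation}
In particular, \eqref{RVbound} holds with $C=4B$ and
$C_1=\max\{25,\,1+\frac12(\lambda+1)^2\}$, even if the term containing
$\nabla u$ is deleted from $C_2$.
\end{theorem}

\begin{proof}
\emph{The pointwise inequality.} The error solves
\begin{equation}\label{erreq}
\partial_tw+\Delta^2w+\lambda\Delta w+(u^*\cdot\nabla)w+(w\cdot\nabla)u=\Rp .
\end{equation}
Let $U_j(x,t)=u(x,t)-u(x-x_je_j,t)\in\R^d$. Then $\partial_jU_j=\partial_ju$,
$|U_j|\le2\|u\|_{L^\infty}$, and $U_j=0$ when $x_j\in\{0,2\}$. Put
$\kappa=(\lambda+1)/2$ and
\[
F_j=w\cdot\partial_j\Delta w-\Delta w\cdot\partial_jw-w\cdot\partial_jw,
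\qquad G_j=w_j\,(w\cdot U_j).
\]
The product rule gives
\begin{align}
w\cdot(\Delta^2w+\lambda\Delta w)
&=\nabla\cdot F+|\nabla w|^2+|\Delta w+\kappa w|^2-\kappa^2|w|^2,\label{id1}\\
w\cdot(w\cdot\nabla)u
&=\nabla\cdot G-\sum_{j=1}^dU_j\cdot\partial_j(w_jw).\label{id2}
\end{align}
Since $\sum_j|\partial_j(w_jw)|\le(\sqrt d+1)|w||\nabla w|\le3|w||\nabla w|$ and
$|u^*|\le|w|+|u|$, we have
\[
\Big|w\cdot(u^*\cdot\nabla)w-\sum_{j=1}^dU_j\cdot\partial_j(w_jw)\Big|
\le A|w||\nabla w|\le|\nabla w|^2+\tfrac14A^2|w|^2 .
\]
Multiply \eqref{erreq} by $2w$ and discard the square $|\Delta w+\kappa w|^2$.
At every point of $\Omega$ we obtain
\begin{equation}\label{pointwise}
\partial_t|w|^2+2\,\nabla\cdot(F+G)\le(K-1)|w|^2+2\,w\cdot\Rp .
\end{equation}

\emph{Integration.} We have $\int_D\nabla\cdot G\,dx=0$, because $G_j=0$ when
$x_j\in\{0,2\}$. As $u$ is periodic, the jumps of $w$, $\partial_jw$, $\Delta w$
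and $\partial_j\Delta w$ on $\Gamma_j$ are $\Rs1,\dots,\Rs4$. Each term of $F_j$
is a product $a\cdot b$ of two of these four functions, and
$|[a\cdot b]|\le B(|[a]|+|[b]|)$. Each function occurs at most twice, so
\[
-\int_D\nabla\cdot F\,dx=\sum_{j=1}^d\int_{\Gamma_j}[F_j]\,dS\le2B\rho(t),
\qquad \rho(t)=\sum_{i=1}^4\int_\Gamma|\Rs{i}|\,dS .
\]
Let $y(t)=\|w(t)\|_{L^2(D)}^2\le2^dB^2$ and $r(t)=\|\Rp(t)\|_{L^2(D)}$.
Integrating \eqref{pointwise} over $D$ gives
\[
y'-Ky\le2r\sqrt y-y+4B\rho\le\min\{r^2,\,2^{1+d/2}Br\}+4B\rho .
\]
Multiply by $e^{-Kt}$ and integrate in time. By the Cauchy-Schwarz inequality,
\[
\int_0^Te^{-Kt}r\,dt\le\frac{\|\Rp\|_{L^2(\Omega)}}{\sqrt{2K}},\qquad
\int_0^T\rho\,dt\le\sqrt{|\Gamma|\,T}\,
\sum_{i=1}^4\|\Rs{i}\|_{L^2(\Gamma\times[0,T])}.
\]
Since $2^{1+d/2}/\sqrt{2K}\le4$ and $y(0)=\|\Rt\|_{L^2(D)}^2$, this proves
\eqref{main}.

Finally, $\int_0^Te^{Kt}dt\le Te^{KT}\le T+KT^2e^{KT}$. With the stated $C$ and
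$C_1$ we have $\mathcal{E}\le C_3$, and $K\le C_2$ because
$A^2\le50(\|w\|_{L^\infty}^2+\|u\|_{L^\infty}^2)$. This gives \eqref{RVbound}.
\end{proof}

\begin{remark}
The identities \eqref{id1} and \eqref{id2} take the place of the inequalities
\[
\|\nabla w\|_{L^2(D)}^2\le\tfrac14\|\Delta w\|_{L^2(D)}^2+c\|w\|_{L^2(D)}^2,
\qquad
\|w\|_{L^4(D)}^2\le c\|w\|_{L^2(D)}\|\nabla w\|_{L^2(D)},
\]
on which the argument in \cite{RV} rests. Both would need correction in this
setting. The first holds for periodic $w$, but a network need not be periodic,
and it fails for the harmonic fields $e^{nx_1}\cos(nx_2)\,e_1$ with $n$ large.
The second fails for nonzero constants, and for $d=3$ it fails by scaling even
for compactly supported $w$. The proof above avoids both issues. It uses
$d\le3$ only to fix numerical constants.
\end{remark}

The bound in terms of the training error follows by quadrature. Let $E_t^2$,
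$E_{\mathrm{PDE}}^2$ and $E_{sb,i}^2$ be the midpoint approximations of the
squared $L^2$-norms of $\Rt$, $\Rp$ and $\Rs{i}$. They use $M_t$ points in $D$,
$M_{\mathrm{int}}$ points in $\Omega$, and $M_{sb,i}$ points in each
$\Gamma_j\times[0,T]$, respectively.

\begin{corollary}\label{cor:train}
If in addition $u,u^*\in C^6(\Omega)$, then
$\|w\|_{L^2(\Omega)}^2\le\mathcal{E}_M\,(T+KT^2e^{KT})$, where
\begin{align*}
\mathcal{E}_M={}&E_t^2+c\|\Rt\|_{C^2}^2M_t^{-2/d}
+E_{\mathrm{PDE}}^2+c\|\Rp\|_{C^2}^2M_{\mathrm{int}}^{-2/(d+1)}\\
&+4B\sqrt{|\Gamma|\,T}\,\sum_{i=1}^4
\Big(E_{sb,i}+c\|\Rs{i}\|_{C^2}M_{sb,i}^{-1/d}\Big)
\end{align*}
and $c$ depends only on $d$ and $T$.
\end{corollary}

\begin{proof}
Each residual $\mathcal{R}$ is $C^2$ on its box or boxes, and
$\||\mathcal{R}|^2\|_{C^2}\le c\|\mathcal{R}\|_{C^2}^2$. Apply \eqref{quad} to
$|\mathcal{R}|^2$, and use $\sqrt{a+b}\le\sqrt a+\sqrt b$ for the boundary
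residuals. This gives $\mathcal{E}\le\mathcal{E}_M$, and we integrate
\eqref{main} as before.
\end{proof}

\begin{remark}
This is the estimate of \cite[Theorem 3.15]{RV}, with the same rates. We have
left the quadrature constants as $C^2$-norms of the residuals. In \cite{RV} they
are estimated further by the size of the network, using derivative bounds from
\cite{DJM}; we do not repeat that step.
\end{remark}

\section{Appendix}
The following standard fact is needed only for the regularity criteria.

\begin{lemma}\label{lem:local}
For $u_0\in H^2(\T^d)$, equation \eqref{KSE} has a unique maximal strong
solution $u\in C([0,T^*);H^2)\cap L^2_{\mathrm{loc}}([0,T^*);H^4)$, and
$\partial_tu\in L^2_{\mathrm{loc}}([0,T^*);L^2)$. If $T^*<\infty$, then
$\|u(t)\|_{H^2}$ is unbounded on $[0,T^*)$.
\end{lemma}

\begin{proof}
Let $0<\delta\le1$ and $X=C([0,\delta];H^2)\cap L^2(0,\delta;H^4)$. For
$g\in L^2(0,\delta;L^2)$, solve $\partial_tv+\lambda\Delta v+\Delta^2v=g$,
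$v(0)=u_0$, one Fourier mode at a time. With $\mu=1+|\xi|^4$,
$\xi\in\mathbb{Z}^d$, Young's inequality gives
\[
\frac{d}{dt}|\hat v(\xi)|^2+\mu|\hat v(\xi)|^2
\le(2\lambda^2+2)|\hat v(\xi)|^2+2\mu^{-1}|\hat g(\xi)|^2 .
\]
Multiply by $\mu$, apply Gr\"onwall's inequality, and sum over $\xi$. We find
that $v\in X$ and $\|v\|_X\le c_0(\|u_0\|_{H^2}+\|g\|_{L^2_tL^2_x})$, with $c_0$
independent of $\delta$. Moreover, \eqref{basic} gives
\[
\|(z\cdot\nabla)\tilde z\|_{L^2_tL^2_x}\le c\,\delta^{1/2}\|z\|_X\|\tilde z\|_X .
\]
Hence the map $z\mapsto v$ defined by $g=-(z\cdot\nabla)z$ is a contraction of
the closed ball of radius $c_0\|u_0\|_{H^2}+1$ in $X$, once $\delta$ is small in
terms of an upper bound for $\|u_0\|_{H^2}$. This proves local existence, and
restarting near $T^*$ proves the last assertion.

Every strong solution has $(u\cdot\nabla)u\in L^2_tL^2_x$, so it lies in $X$ and
has $\partial_tu\in L^2_tL^2_x$. The two estimates above, applied to the
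difference of two solutions on successive short intervals, give uniqueness.
\end{proof}

This regularity justifies the energy identities in Section \ref{sec:reg}: one
integrates $\frac{d}{dt}|\hat u_k(\xi)|^2$ in time and sums over $\xi$ with
weight $1$ or $|\xi|^4$.

\end{document}
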